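\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Superlinear Message Lower Bound for\\ Distributed Single-Source Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound on the number of messages needed to compute single-source shortest paths in the CONGEST model when nodes initially know the identifiers of their neighbors ($\mathrm{KT}_1$).
In this model a minimum spanning tree of an $n$-node network can be built with $\tilde O(n)$ messages [King, Kutten and Thorup, PODC'15], and it was open whether this is also possible for breadth-first search.
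We show that it is not.
Every randomized algorithm that runs for polynomially many rounds and is correct with probability $2/3$ sends $\Omega(n^{4/3}/\log n)$ messages in expectation on some unweighted undirected network of diameter at most $5$.
For networks with at most $m$ links, where $n\log^3 n\le m\le n^{5/3}$, the bound is $\Omega(\sqrt{mn}/\log n)$.
It allows arbitrary use of identifiers, shared randomness, and direct messages between all pairs of nodes.
Under the same assumptions, the bound holds for undirected approximation within a factor below $2$ (below $3$ with weights), for directed reachability, and for maximum bipartite matching.
\end{abstract}

\section{Introduction}

This paper is about the communication needed to compute single-source shortest paths (SSSP) in the CONGEST model.
The network has $n$ nodes and $m$ links, and the nodes exchange messages of $O(\log n)$ bits in synchronous rounds.
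As in the work of Forster and Nanongkai~\cite{FN18}, each node starts out knowing the identifiers of its neighbors.
This assumption is known as $\mathrm{KT}_1$.
The two standard costs of an algorithm are its rounds and its messages.
We study the second.

Flooding performs breadth-first search (BFS) with $O(m)$ messages.
For undirected graphs with polynomially bounded integer weights, $\tilde O(m)$ messages suffice~\cite{GT24}.\footnote{The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $n$.}
If identifiers may only be compared, then even broadcast needs $\Omega(m)$ messages~\cite{AGPV90}.
General algorithms can do much better: King, Kutten and Thorup~\cite{KKT15} hash the identifiers and construct a minimum spanning tree with $\tilde O(n)$ messages in $\tilde O(n)$ rounds.
No such algorithm has been found for shortest paths.
Dufoulon, Magniez and Pandurangan~\cite{DMP26} recently recorded as open whether BFS can be done with $o(m)$ messages, and in particular whether it can be done with $\tilde O(n)$ messages.

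Our starting point is the condition on which the exact algorithms of~\cite{FN18} are built.
Their distance estimates $\hat d$ must satisfy the \emph{domination} inequalities
\begin{equation}\label{eq:dom}
\hat d(v)\le \hat d(u)+w(u,v)\qquad\text{for every edge }(u,v),
\end{equation}
and their algorithms finish by checking inequalities of this kind.
The check is almost free in rounds, since each node just tells its value to its neighbors.
We show that it is expensive in messages, however it is carried out, and that every shortest path algorithm has to pay for it.

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) is that BFS needs $\Omega(n^{4/3}/\log n)$ messages in expectation on some network of diameter at most $5$.
More generally, it needs $\Omega(\sqrt{mn}/\log n)$ messages on networks with at most $m$ links, whenever $n\log^3 n\le m\le n^{5/3}$.
This applies to all randomized algorithms with error probability at most $1/3$ and a polynomial number of rounds.
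Some limit on the rounds is necessary, because in exponential time a node can encode its whole input in the moment at which it sends one message (see~\cite{Rob21}).

The result answers the question about $\tilde O(n)$ messages in the negative, and it separates shortest paths from minimum spanning trees by a polynomial factor.
To our knowledge it is the first polynomially superlinear message lower bound for SSSP that covers general $\mathrm{KT}_1$ algorithms.
We do not settle whether $o(m)$ messages suffice.

\paragraph{Additional Results.}
Under the same assumptions, the same bounds hold for several other problems (Theorem~\ref{thm:more}).
These are BFS trees; approximate undirected SSSP with a factor below $2$, or below $3$ with non-negative weights; directed reachability, and hence directed SSSP with any approximation factor; testing acyclicity; checking~\eqref{eq:dom}; and maximum bipartite matching.
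All of the bounds remain valid if every node may send messages to every other node, as in the Congested Clique.

\subsection{Further Related Work}

The round complexity of exact SSSP was improved in~\cite{Elk17,GL18,FN18} and then in~\cite{CM20,CF23,RHMGZ23}.
Trade-offs between rounds and messages for spanning trees under $\mathrm{KT}_1$ appear in~\cite{GK18,GP18,IKM26}.
In a model with quantum routing, BFS takes $\tilde O(\sqrt{mn})$ messages~\cite{DMP26}.
Our bound concerns classical algorithms only.

Superlinear lower bounds under $\mathrm{KT}_1$ are known for other problems.
Robinson~\cite{Rob21} proves one for sparse spanners by measuring the information that the nodes must learn.
Dufoulon et al.~\cite{DPPPR24} prove nearly cubic bounds for exact vertex cover and related problems, using two-party communication complexity.
Neither approach applies directly to BFS.
Its whole output has $O(n\log n)$ bits, and two parties who split the network can compute it with $O(n\log n)$ bits by announcing the layers in turn.

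\subsection{Overview of Techniques}

Give each node a random label $-1$, $0$ or $+1$, and think of the labels as three consecutive BFS layers.
Join each pair of nodes whose labels differ by at most one with probability $\rho$.
Now pick a node $i$ with label $-1$ and a node $j$ with label $+1$, and possibly add the edge $ij$.
This edge violates~\eqref{eq:dom} and changes the distance of $j$.
Both endpoints see the edge, but neither knows the label of the other.

Showing that the edge is hard to detect meets two difficulties.
First, one node can collect all labels with $O(n)$ messages, and the problem is trivial once everyone knows them.
So the proof must use the cost of delivering the same information to many nodes.
Second, every edge is known to two nodes, and their reports can be made to cancel.
This is how~\cite{AGM12,KKT15} find an edge that leaves a set, and it would solve our problem if label $0$ were absent.
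The inputs therefore cannot be treated as independent.

Suppose that the average node sends and receives $k$ bits.
We compare four situations, in which $i$ has label $-1$ or $0$ and $j$ has label $+1$ or $0$.
In three of them, $ij$ is an ordinary edge.
We reveal the inputs and transcripts of a random \emph{block} of about $k/\rho$ nodes with label $0$, and of at least about $k$ further nodes with arbitrary labels.
After this, the transcripts of $i$ and $j$ are nearly independent, and neither depends much on the label of the other node.
We can thus sample \emph{both versions} of each transcript in one probability space.

Both versions for all members of the block are still too short to say much about a typical edge inside the block.
So the four transcripts of $i$ and $j$, taken together, hardly depend on whether $ij$ is present.
A cut-and-paste identity then carries this conclusion from the three ordinary situations to the fourth.

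The exponent comes from two requirements.
The transcripts of the block must not reveal a typical label, which needs $k^2/\rho\ll n$.
The further nodes must not be adjacent to $i$ or $j$, which needs $k\rho\ll1$.
The best choice is $\rho=n^{-1/3}$, and it allows $k$ of order $n^{1/3}$.

Several ingredients are borrowed.
Removing correlations by conditioning on a random sample is the pinning method~\cite{Mon08,RT12}, which Brand\~ao and Harrow~\cite{BH13} applied to non-signaling distributions.
That no-signaling and conditional independence together give a local model is familiar from the study of Bell inequalities~\cite{Jar84}.
Counting several versions of a message is the idea behind the simultaneous-message bounds of~\cite{BGKL03}, and the last step is modeled on the cut-and-paste lemma of~\cite{BJKS04}.
Our contribution is a way to combine them when inputs are shared and interaction is unrestricted.

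\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and collects the information-theoretic tools.
Section~\ref{sec:aux} defines an auxiliary problem and proves a lower bound for it.
Section~\ref{sec:congest} derives the main result, and Section~\ref{sec:more} treats the other problems.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model and Problem Formulation}

The network is a connected undirected graph whose nodes have the identifiers $1,\dots,n$.
Each node knows $n$, its own identifier, the identifiers of its neighbors, and whether it is the source $s$.
If the edges have weights or directions, it knows those of its incident edges; links can always be used in both directions.
In each round a node may send a message of $O(\log n)$ bits over each of its links, or leave the link unused.
Local computation is unrestricted, and the nodes share a random string.
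In the SSSP problem every node $v$ must output its distance $d(s,v)$.
The cost of an execution is the total number of messages sent.

\subsection{Notation and Terminology}

We write $\Gamma(v)$ for the set of neighbors of $v$ in a graph $G$, and $G_{uv}$ for the indicator of the edge $uv$.
Entropy $H$, mutual information $I$ and the Kullback--Leibler divergence $\KL$ are measured in bits.
The total variation distance is denoted by $\TV$.
We use that the entropy of a prefix-free random string is at most its expected length.

\subsection{Toolkit}

All random variables in the following standard lemmas take finitely many values.

\begin{lemma}\label{lem:tv}
(a) $\KL(\PP\,\|\,\PP')\ge 2\TV(\PP,\PP')^2$.
(b) If $\PP$ and $\PP'$ are distributions of a pair $(A,B)$, then
$\mathbb{E}_{A\sim \PP}\,\TV\bigl(\PP(\cdot\mid A),\PP'(\cdot\mid A)\bigr)\le 2\TV(\PP,\PP')$.
Conditional distributions on events of probability zero may be chosen arbitrarily.
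\end{lemma}

Part (a) is Pinsker's inequality.
For (b), the left side is the distance between $\PP$ and $\PP(A)\PP'(B\mid A)$, and both are within $\TV(\PP,\PP')$ of $\PP'$.

\begin{lemma}[Pinning]\label{lem:pin}
For all random variables $A,B,S_1,\dots,S_p$,
\[
\frac1p\sum_{r=0}^{p-1} I(A;S_{r+1}\mid B,S_1,\dots,S_r)\le \frac{H(A)}{p}.
\]
\end{lemma}

Indeed, by the chain rule the sum equals $I(A;S_1,\dots,S_p\mid B)$.

\begin{lemma}[A form of Shearer's inequality~\cite{CGFS86}]\label{lem:shearer}
Let $\xi=(\xi_1,\xi_2,\dots)$ have independent coordinates, and let $E_1,E_2,\dots$ be sets of indices such that each index lies in at most $r$ of them.
Then $\sum_\ell I(\xi_{E_\ell};M)\le r\, I(\xi;M)$ for every random variable $M$.
\end{lemma}

By independence and the chain rule, $I(\xi_{E_\ell};M)\le\sum_{e\in E_\ell}I(\xi_e;M,\xi_1,\dots,\xi_{e-1})$.
The sum of these terms over all indices $e$ is $I(\xi;M)$, which proves the lemma.

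\section{The Auxiliary Problem}\label{sec:aux}

There are $N$ \emph{players} $1,\dots,N$.
An input consists of a graph $G$ on the players and a label $\theta_v\in\{-1,0,+1\}$ for each player.
We abbreviate the labels by $-,0,+$.
An edge is \emph{violating} if it joins the labels $-$ and $+$.
Player $v$ is given its \emph{view} $V_v=(\theta_v,\Gamma(v))$.

A \emph{protocol} is deterministic, is defined on all inputs, and runs for finitely many synchronous rounds.
Any player may send messages to any other, and in the end each player outputs a bit.
The \emph{transcript} $\Pi_v$ is a prefix-free encoding of the output of $v$ and of all messages that $v$ sent or received, each with its round and its other endpoint.

A view of $v$ \emph{fits} a transcript if $v$, given this view and the recorded incoming messages, produces exactly the recorded outgoing messages and output.
Induction on the rounds gives the following fact.
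\begin{quote}
$(\ast)$ If one input yields the transcripts $\Pi_1,\dots,\Pi_N$, and in a second input the view of every player $v$ fits $\Pi_v$, then the second input yields the same transcripts.
\end{quote}

In the input distribution $\mathcal D_\rho$, the labels are independent and uniform, and each pair with $|\theta_u-\theta_v|\le1$ is an edge independently with probability $\rho$.
There are no violating edges.
The \emph{load} of a protocol is $k=\frac1N\sum_v\mathbb{E}\,|\Pi_v|$, with the expectation taken over $\mathcal D_\rho$.
Transcripts are nonempty, so $k\ge1$.

For $\sigma\in\{0,-\}$, $\tau\in\{0,+\}$ and $b\in\{0,1\}$, \emph{experiment $(\sigma,\tau,b)$} picks two distinct players $i,j$ uniformly at random and sets $\theta_i=\sigma$, $\theta_j=\tau$ and $G_{ij}=b$.
All other labels and edges are drawn as in $\mathcal D_\rho$.
Experiment $(-,+,1)$ has exactly one violating edge.
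We call the other seven experiments \emph{legal}.

\begin{lemma}[Main Lemma]\label{lem:main}
For every $\delta>0$ there is an $\epsilon>0$ such that the following holds for all $N$ and all $0<\rho\le1/2$.
If a protocol has load at most $\epsilon\min(\sqrt{\rho N},1/\rho)$, then the distributions of $(j,\Pi_j)$ in experiments $(-,+,0)$ and $(-,+,1)$ have total variation distance at most $\delta$.
\end{lemma}

We first define the information on which the proof conditions and establish a product formula for it (Lemma~\ref{lem:rect}).
We then show that the legal experiments are described by one local model (Lemmas~\ref{lem:nosig}--\ref{lem:local}), and that the transcripts in this model hardly depend on $b$ (Lemma~\ref{lem:count}).
The Main Lemma follows by combining these facts.

\subsection{The Context}

Let $\eta>0$ be a sufficiently small constant and put $\epsilon=\eta^3$.
Fix a protocol as in the Main Lemma, and set $p=\lfloor\eta/\rho\rfloor$ and $t=\lceil k/(\eta^2\rho)\rceil$.
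From $1\le k\le\eta^3\min(\sqrt{\rho N},1/\rho)$ we get
\begin{equation}\label{eq:par}
\frac\eta2\le p\rho\le\eta,\qquad \frac kp\le2\eta^2,\qquad \frac{k}{\rho t}\le\eta^2,\qquad \frac{tk}{N}\le2\eta^4,\qquad t\ge\max(p,\eta^{-2}).
\end{equation}
In this section the constants in $O(\cdot)$ are absolute.
We write $\approx$ between two distributions, or two random variables, whose total variation distance is $O(\sqrt\eta)$.

The following objects are used only in the analysis.
The players do not see them.

\paragraph{The frame.}
Choose disjoint, uniformly random sets $P$ and $R$ of players other than $i$ and $j$.
Their sizes are independent and uniform in $\{0,\dots,p-1\}$ and $\{t,\dots,2t-1\}$, respectively.
The \emph{frame} is $(P,R,i,j)$.
Define
\[
Q=\{i,j\}\cup\{v\in R:\theta_v=0\},\qquad S=(P\cup Q)\setminus\{i,j\},\qquad U=\{1,\dots,N\}\setminus(P\cup Q).
\]
We call $Q$ the \emph{block}.
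The \emph{observation} $O$ consists of the frame, the labels on $P\cup R$, and the views and transcripts of the players in $S$.

\paragraph{The phantoms.}
Given the labels, draw four independent sets $\hat X_0,\hat X_-,\hat Y_0,\hat Y_+$, independently of the edges.
A set with subscript $\lambda$ contains each player $v$ with $|\theta_v-\lambda|\le1$ independently with probability $\rho$.
It thus imitates the neighborhood of a player with label $\lambda$.

In experiment $(\sigma,\tau,b)$, let $X_\sigma=\Gamma(i)\cap U$ and $Y_\tau=\Gamma(j)\cap U$.
For the other label $\sigma'\in\{0,-\}$ let $X_{\sigma'}=\hat X_{\sigma'}\cap U$, and for the other label $\tau'\in\{0,+\}$ let $Y_{\tau'}=\hat Y_{\tau'}\cap U$.
The \emph{context} is
\[
C=(O,X_0,X_-,Y_0,Y_+).
\]
It lists one neighborhood for each possible label of $i$ and of $j$, without recording which ones are real.
It does not record $b$ either.
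Note that $(C,\sigma,b)$ determines $V_i$, and $(C,\tau,b)$ determines $V_j$.
Let $\PP^b_{\sigma\tau}$ be the distribution of $(C,\Pi_i,\Pi_j)$ in experiment $(\sigma,\tau,b)$.

\paragraph{The base distribution.}
The \emph{base distribution} consists of an input from $\mathcal D_\rho$, its phantoms, and an independent frame.
A legal experiment is the base distribution conditioned on the event
\[
\EE=\{\theta_i=\sigma,\ \theta_j=\tau,\ G_{ij}=b\}.
\]
We have $\Pr[\EE]\ge1/18$ if $b=0$, and $\Pr[\EE]=\rho/9$ if $b=1$.

\medskip
Split the context as $C=(c,a)$, where $a$ is the set of edges inside $Q$ other than $ij$, and $c$ is all the rest.

\begin{lemma}\label{lem:rect}
There are functions $\pi>0$ and $h_{\sigma\tau}\ge0$, none depending on $b$, such that in all eight experiments
\[
\PP^b_{\sigma\tau}(c,a,\alpha,\beta)=\pi(c,a)\,h_{\sigma\tau}(c,\alpha,\beta)
\]
if the view of every player in $Q$ fits its transcript, and $\PP^b_{\sigma\tau}(c,a,\alpha,\beta)=0$ otherwise.
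Here the views and transcripts are those specified by $c,a,\alpha,\beta,\sigma,\tau,b$.
\end{lemma}

\begin{proof}
Call the frame, the labels, the phantoms and the edges not inside $Q$ the \emph{exterior}.
Its distribution does not depend on $b$.
Every pair in $Q$ other than $ij$ has an endpoint with label $0$.
So, given the exterior, $a$ has probability $\pi(c,a)=\rho^{|a|}(1-\rho)^{\binom{|Q|}2-1-|a|}$.

Let $h_{\sigma\tau}(c,\alpha,\beta)$ be the probability of the set of exteriors that yield $(c,\alpha,\beta)$ for \emph{some} choice of the edges inside $Q$.
Changing the edges inside $Q$ changes no view outside $Q$.
Hence, if all players in $Q$ fit under $(a,b)$, then by $(\ast)$ exactly these exteriors yield $(c,\alpha,\beta)$ under $(a,b)$.
If some player in $Q$ does not fit, then no exterior does.
\end{proof}

\subsection{A Local Model for the Legal Experiments}

\begin{lemma}[No signaling]\label{lem:nosig}
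If $(-,\tau,b)$ is legal, then the distributions of $(C,\Pi_j)$ in experiments $(-,\tau,b)$ and $(0,\tau,b)$ are within distance $O(\sqrt\eta)$.
If $(\sigma,+,b)$ is legal, then the same holds for $(C,\Pi_i)$ in experiments $(\sigma,+,b)$ and $(\sigma,0,b)$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first statement.
Let $q=1$ if $b=0$, and $q=p$ if $b=1$.
Then $q\Pr[\EE]\ge\eta/18$ in both experiments.
Extend $\{j\}$ to a set $J$ of $q$ players by adding uniformly random players outside the frame.
Equivalently, choose $P,R,J$ first, and then choose $j$ uniformly from $J$ and $i$ uniformly from
$A=\{1,\dots,N\}\setminus(P\cup R\cup J)$.
By~\eqref{eq:par}, $|A|\ge N/2$.

For $v\in J$, let $A_v$ be the set of $u\in A$ for which $\Gamma(u)\cap J$ equals $\{v\}$ if $b=1$, and is empty if $b=0$.
These sets are disjoint.
In both experiments, $i\in A_j$ except with probability $q\rho\le\eta$.
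Let $M$ be the list of the transcripts of $S$.

\begin{claim}
Let $K$ and $(Z_u)_{u\in A}$ be functions of $P,R,J$, the input and the phantoms, such that
\begin{enumerate}
\item $K$ determines $P,R,J$, the labels on $R$, and the views of $J$;
\item in the base distribution, given any value of $K$, the $Z_u$ are functions of independent random variables, each of which affects at most two of the $Z_u$;
\item $(K,i,j,Z_i)$ determines whether $\EE$ holds.
\end{enumerate}
Then in each of the two experiments
$(K,i,j,Z_i,M,\Pi_j)\approx(K,i,j,Z_i,M^*,\Pi_j^*)$,
where $(M^*,\Pi^*_j)$ is a fresh sample from the base distribution of $(M,\Pi_j)$ given $(K,j)$.
\end{claim}

To prove the claim, work in the base distribution and fix a value of $K$.
Let $\xi^v$ collect the independent variables that affect some $Z_u$ with $u\in A_v$.
Each variable belongs to at most two of the $\xi^v$.
Two applications of Lemma~\ref{lem:shearer} give
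\[
\sum_{v\in J}\sum_{u\in A_v}I(Z_u;M,\Pi_v)
\le2\sum_{v\in J}\bigl(I(\xi^v;M)+H(\Pi_v)\bigr)
\le4H(M)+2\sum_{v\in J}H(\Pi_v).
\]
The average of the right side over $K$ is $O(tk)$, because $P\cup R\cup J$ is a uniformly random set of $O(t)$ players.

Let $\Lambda$ be the divergence of the distribution of $(M,\Pi_j)$ given $(K,i,j,Z_i)$ from its distribution given $(K,j)$.
We have shown that $\mathbb{E}[\mathbf 1_{i\in A_j}\Lambda]=O(tk/(qN))$.
Since $\Lambda\ge0$,
\[
\mathbb{E}[\mathbf 1_{i\in A_j}\Lambda\mid\EE]=O\Bigl(\frac{tk}{qN\Pr[\EE]}\Bigr)=O(\eta^3).
\]
By the third assumption, conditioning on $\EE$ does not change the distribution of $(M,\Pi_j)$ given $(K,i,j,Z_i)$.
The claim now follows from Pinsker's and Jensen's inequalities, together with $\Pr[i\notin A_j\mid\EE]\le\eta$.

We apply the claim twice.
Let $\hat C$ be the context with the real set $X_\sigma$ replaced by $\hat X_\sigma\cap U$, so that both of its $X$-entries are phantoms.

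\emph{Replacing the neighborhood of $i$.}
Let $K$ consist of $P,R,J$, all labels, and the views of $S\cup J$.
Let $Z_u=\Gamma(u)\setminus(S\cup J)$.
Given $K$, the edges with no endpoint in $S\cup J$ are independent, so the claim applies.
The phantoms can be added to both sides of its conclusion, as they can be sampled from $K$ alone.

On the right side, condition on $K,i,j,M^*,\Pi^*_j$ and the three phantoms other than $\hat X_\sigma$.
Then $Z_i=X_\sigma\setminus J$ has the same distribution as $(\hat X_\sigma\cap U)\setminus J$.
Each of $X_\sigma$ and $\hat X_\sigma\cap U$ meets $J$ with probability at most $\eta$.
Therefore $(C,\Pi_j)\approx(\hat C,\Pi_j)$ in both experiments.

\emph{Changing the label of $i$.}
Now let $K$ consist of $P,R,J$, the labels on $R$, the views of $S\cup J$, and the four phantoms.
Let $Z_u=\theta_u$.
As a function of the labels on $A$, the probability of any value of $K$ is a product with one factor for each $u\in A$.
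So these labels are independent given $K$, and the claim applies.

The pair $(\hat C,\Pi_j)$ is a function of $(K,i,j,M,\Pi_j)$.
Neither this function nor the rule for sampling $(M^*,\Pi_j^*)$ depends on $\sigma$.
It remains to compare the distributions of $(K,i,j)$ for $\sigma=0$ and $\sigma=-$.
Generate both with the same coins.
They can differ only if the coin for $i\in\hat Y_+$ succeeds, or a coin for an edge between $i$ and $(P\cup J)\setminus\{j\}$ succeeds.
This has probability at most $2p\rho\le2\eta$.
So the distributions of $(\hat C,\Pi_j)$ in the two experiments are within $O(\sqrt\eta)$, which finishes the proof.
\end{proof}

\begin{lemma}[Independence]\label{lem:indep}
In every legal experiment, $I(\Pi_i;\Pi_j\mid C)=O(\eta^2)$.
\end{lemma}

\begin{proof}
Denote this quantity by $\iota$, and let $\Xi$ be the two phantoms that the experiment uses in $C$.
On the event $\EE$, the tuple $(O,V_i,V_j,\Xi)$ consists of $C$ and the parts of these phantoms inside $P\cup Q$.
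Those parts are independent noise, since the labels on $P\cup Q$ are known.
Hence $\Pr[\EE]\,\iota$ is the contribution of the event $\EE$ to $I(\Pi_i;\Pi_j\mid O,V_i,V_j,\Xi)$ in the base distribution.
The rest of the proof takes place in the base distribution.

Suppose that $b=0$.
By the chain rule, $\Pr[\EE]\,\iota\le I(\Pi_i;V_j,\Pi_j\mid O,V_i,\Xi)$.
Given $i$ and $R$, we can generate $P$ and $j$ from a random list $v_1,\dots,v_p$ of distinct other players: take $P=\{v_1,\dots,v_r\}$ and $j=v_{r+1}$, with $r$ uniform in $\{0,\dots,p-1\}$.
Apply Lemma~\ref{lem:pin} to the variables $(V_{v_\ell},\Pi_{v_\ell})$ and average over $i$, $R$ and the list.
This gives $\Pr[\EE]\,\iota\le k/p$, so $\iota\le18k/p$.

Suppose that $b=1$.
One of $\sigma,\tau$ is $0$, and by symmetry we assume $\tau=0$.
Put $(V'_v,\Pi'_v)=(V_v,\Pi_v)$ if $\theta_v=0$.
Otherwise let $V'_v=\theta_v$ and let $\Pi'_v$ be empty.
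The event $\EE$ is determined by the frame, $V_i$ and $V'_j$, and on this event $(V'_j,\Pi'_j)=(V_j,\Pi_j)$.
Hence $\Pr[\EE]\,\iota\le I(\Pi_i;V'_j,\Pi'_j\mid O,V_i,\Xi)$.

The observation records exactly $(V'_v,\Pi'_v)$ for each $v\in R$.
Generate $R$ and $j$ as a prefix and the next element of a random list of $2t$ players.
Lemma~\ref{lem:pin}, applied to the last $t$ positions, gives $\Pr[\EE]\,\iota\le k/t$.
So $\iota\le9k/(\rho t)$.
In both cases the lemma follows from~\eqref{eq:par}.
\end{proof}

For $b\in\{0,1\}$ we now define a distribution $\LL^b$ on tuples $(C,\alpha_0,\alpha_-,\beta_0,\beta_+)$, the \emph{local model}.
Draw $C$ as in experiment $(0,0,b)$, and then draw the four strings independently given $C$.
The string $\alpha_\sigma$ is distributed as $\Pi_i$ given $C$ in experiment $(\sigma,0,b)$.
The string $\beta_\tau$ is distributed as $\Pi_j$ given $C$ in experiment $(0,\tau,b)$.
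Here and below, a fixed default string is used if the condition has probability zero.

Let $\LL^b_{\sigma\tau}$ be the marginal distribution of $(C,\alpha_\sigma,\beta_\tau)$.
Conditional independence gives the exact identity
\begin{equation}\label{eq:paste}
\LL^b_{-+}(C,\alpha_-,\beta_+)\,\LL^b_{00}(C,\alpha_0,\beta_0)=\LL^b_{-0}(C,\alpha_-,\beta_0)\,\LL^b_{0+}(C,\alpha_0,\beta_+).
\end{equation}

\begin{lemma}\label{lem:local}
For every legal experiment, $\PP^b_{\sigma\tau}\approx\LL^b_{\sigma\tau}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:indep} and Pinsker's inequality,
$\PP^b_{\sigma\tau}\approx\PP^b_{\sigma\tau}(C)\,\PP^b_{\sigma\tau}(\alpha\mid C)\,\PP^b_{\sigma\tau}(\beta\mid C)$.
By Lemmas~\ref{lem:nosig} and~\ref{lem:tv}(b), we may replace the last two factors by $\PP^b_{\sigma0}(\alpha\mid C)$ and $\PP^b_{0\tau}(\beta\mid C)$.
Finally, Lemma~\ref{lem:nosig} gives $\PP^b_{\sigma\tau}(C)\approx\PP^b_{\sigma0}(C)\approx\PP^b_{00}(C)$.
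\end{proof}

\subsection{The Local Model Hides the Edge}

Let $\omega=(c,\alpha_0,\alpha_-,\beta_0,\beta_+)$ be an outcome of the local model with the edges inside the block erased.

\begin{lemma}\label{lem:count}
The distributions of $\omega$ under $\LL^0$ and $\LL^1$ are within distance $O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
We approximate both distributions by one process that treats all members of the block alike, and then count bits.

\emph{The process.}
Condition the base distribution on $\theta_i=\theta_j=0$ and run the protocol.
Let $F$ consist of $P$, the set $R'=R\cup\{i,j\}$, and the labels on $R'$.
Then $F$ determines $Q$ and $U$.
Given $F$, the pair $(i,j)$ is a uniform ordered pair of distinct members of $Q$, independent of the input and the phantoms.

For each $u\in Q$, draw a string $\alpha^u$.
It is distributed as $\Pi_u$ for a fresh input from $\mathcal D_\rho$ with fresh phantoms, conditioned on the following:
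\begin{itemize}
\item $u$ has label $-$, and its neighbors in $U$ are the members of the present set $\hat X_-\cap U$;
\item the labels on $R'\setminus\{u\}$, the views and transcripts of $(P\cup Q)\setminus\{u\}$, and the set $\hat Y_+\cap U$ have their present values.
\end{itemize}
Draw $\beta^u$ in the same way, with label $+$ and with the roles of $\hat X_-$ and $\hat Y_+$ exchanged.
All these draws are conditionally independent.
None of them depends on which members of $Q$ are called $i$ and $j$.

\emph{Comparison with the local model.}
Condition on $G_{ij}=b$, and let $C$ be the context of the resulting experiment $(0,0,b)$.
We claim that $(C,\Pi_i,\alpha^i,\Pi_j,\beta^j)\approx\LL^b$.
By Lemma~\ref{lem:local}, $(C,\Pi_i,\Pi_j)\approx\LL^b_{00}$.
The condition in the definition of $\alpha^i$ specifies experiment $(-,0,b)$, the transcript $\Pi_j$, and all of $C$ except $X_0$.
In that experiment $X_0$ is independent noise.
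So $\alpha^i$ is drawn from $\PP^b_{-0}(\cdot\mid C,\Pi_j)$.

By Lemma~\ref{lem:indep}, the expected distance between this distribution and $\PP^b_{-0}(\cdot\mid C)$ is $O(\sqrt\eta)$ when $(C,\Pi_j)$ comes from experiment $(-,0,b)$.
By Lemma~\ref{lem:nosig}, this stays true when it comes from experiment $(0,0,b)$.
The same argument applies to $\beta^j$, and the claim follows.

\emph{Counting.}
Replace each string $\alpha^u$ or $\beta^u$ that is longer than $k/\eta$ by a symbol $\bot$.
Let $Z$ consist of these $2|Q|$ truncated strings and the real transcripts of $P\cup Q$.
We conditioned the base distribution on an event of probability $1/9$, so the real transcripts have expected total length $O(tk)$.
Hence $H(Z\mid F)=O(tk/\eta)$.

Let $W$ consist of all labels, the phantoms, and the edges not inside $Q$.
Fix a value of $F$.
The indicators $G_{uv}$ for $\{u,v\}\subseteq Q$ are independent of each other and of $W$, and each has mean $\rho$.
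Lemma~\ref{lem:shearer} gives
\[
\sum_{\{u,v\}\subseteq Q}I(G_{uv};W,Z)\le I(G[Q];W,Z)=I(G[Q];Z\mid W)\le H(Z).
\]
Let $\Delta_{uv}$ be the distance between the distributions of $(W,Z)$ given $G_{uv}=0$ and given $G_{uv}=1$.
The second of these is at distance $(1-\rho)\Delta_{uv}$ from the unconditioned distribution.
So Pinsker's inequality yields $I(G_{uv};W,Z)\ge\rho\Delta_{uv}^2/2$.

By Chebyshev's inequality, $|Q|\ge t/6$ except with probability $O(1/t)$.
Averaging over $F$ and $(i,j)$ and using~\eqref{eq:par}, we obtain
\[
\mathbb{E}\,\Delta_{ij}=O(1/t)+O\Bigl(\sqrt{\frac{tk/\eta}{\rho t^2}}\Bigr)=O(\sqrt\eta).
\]
The distribution of $(F,i,j)$ does not depend on $G_{ij}$, and $(F,i,j,W,Z)$ determines the truncated tuple $(c,\Pi_i,\alpha^i,\Pi_j,\beta^j)$.
So the distributions of this truncated tuple for $b=0$ and $b=1$ are within $O(\sqrt\eta)$.

It remains to undo the truncation.
For $b=0$, the untruncated $\alpha^i$ is within $O(\sqrt\eta)$ of $\Pi_i$ in experiment $(-,0,0)$, whose expected length is at most $18k$.
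The same holds for $\beta^j$ and $\Pi_j$ in experiment $(0,+,0)$.
By Markov's inequality, the tuple contains $\bot$ with probability $O(\sqrt\eta)$ when $b=0$.
Since the truncated tuples are close, this also holds when $b=1$.
\end{proof}

\subsection{Proof of the Main Lemma}

Put $\gamma=\eta^{1/4}$.
For an outcome of $\LL^b$, define the four ratios
\[
r_{\sigma\tau}=\frac{\PP^b_{\sigma\tau}(C,\alpha_\sigma,\beta_\tau)}{\LL^b_{\sigma\tau}(C,\alpha_\sigma,\beta_\tau)}.
\]
If $(\sigma,\tau,b)$ is legal, then $\mathbb{E}\,|r_{\sigma\tau}-1|=O(\sqrt\eta)$ by Lemma~\ref{lem:local}.
So $|r_{\sigma\tau}-1|\le\gamma$ except with probability $O(\gamma)$.

Suppose that $r_{00}$, $r_{-0}$ and $r_{0+}$ are positive.
Then the players in $Q\setminus\{i,j\}$ fit their transcripts, $i$ fits $\alpha_\sigma$ for both labels $\sigma$, and $j$ fits $\beta_\tau$ for both labels $\tau$.
So the product formula of Lemma~\ref{lem:rect} applies to \emph{all four} numerators.
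Writing $h_{\sigma\tau}$ for $h_{\sigma\tau}(c,\alpha_\sigma,\beta_\tau)$ and using~\eqref{eq:paste}, we get
\begin{equation}\label{eq:ratio}
\frac{r_{-+}\,r_{00}}{r_{-0}\,r_{0+}}=\frac{h_{-+}\,h_{00}}{h_{-0}\,h_{0+}}.
\end{equation}
The right side depends only on $\omega$, and not on $a$ or $b$.
Call $\omega$ \emph{good} if $h_{-+}h_{00}\ge(1-4\gamma)h_{-0}h_{0+}$.

For $b=0$ all four experiments are legal.
By~\eqref{eq:ratio}, $\omega$ is good with probability $1-O(\gamma)$ under $\LL^0$.
By Lemma~\ref{lem:count}, the same is true under $\LL^1$.

For $b=1$ three of the experiments are legal.
So under $\LL^1$, with probability $1-O(\gamma)$, their three ratios lie in $[1-\gamma,1+\gamma]$ and $\omega$ is good.
In that case~\eqref{eq:ratio} gives
\[
r_{-+}\ge\frac{(1-4\gamma)(1-\gamma)^2}{1+\gamma}\ge1-7\gamma.
\]
Therefore $\TV(\PP^1_{-+},\LL^1_{-+})=\mathbb{E}_{\LL^1}\max(0,1-r_{-+})=O(\gamma)$.
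That is, the local model also describes the experiment with the violating edge.

The distribution of $(j,\Pi_j)$ in experiment $(-,+,1)$ is thus within $O(\gamma)$ of that of $(j,\beta_+)$ under $\LL^1$.
This pair is part of $\omega$, so Lemma~\ref{lem:count} lets us pass to $\LL^0$.
Lemma~\ref{lem:local} then lets us pass to experiment $(-,+,0)$.
The total distance is $O(\eta^{1/4})$, which is at most $\delta$ for small enough $\eta$. \qed

\section{Lower Bound in the CONGEST Model}\label{sec:congest}

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, let $n\log^3n\le m\le n^{5/3}$, and let $T\le n^{O(1)}$.
Consider a randomized algorithm in the CONGEST model with $\mathrm{KT}_1$ that, on every unweighted undirected network with $n$ nodes, at most $m$ links and diameter at most $5$, halts within $T$ rounds and solves SSSP with probability at least $2/3$.
Then on one of these networks it sends $\Omega(\sqrt{mn}/\log n)$ messages in expectation.
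This remains true if every node may send messages to every other node.
For $m=n^{5/3}$ the bound is $\Omega(n^{4/3}/\log n)$.
\end{theorem}

\begin{proof}
Suppose that the algorithm sends at most $\mathcal M$ messages in expectation on each such network.
Put $N=\lfloor n/5\rfloor$ and $\rho=m/(4N^2)$.

\emph{The network.}
Given an input $(\theta,G)$ of the auxiliary problem, create two nodes $v'$ and $v''$ for each player $v$.
For each edge $uv$ of $G$, add the links $u'v''$ and $v'u''$.
Join the source $s$ to every $v'$ with $\theta_v=-$.
Add a path $s,z_1,z_2,z$, and join $z$ to every node $v'$ or $v''$ that is not adjacent to $s$.
Attach leaves to $z$ until there are $n$ nodes.
Identifiers are fixed independently of the input.
The diameter is at most $5$.

If $v$ has a neighbor with label $-$ in $G$, then $d(s,v'')=2$.
Otherwise every neighbor of $v''$ is at distance at least $3$ from $s$, and $d(s,v'')=4$.
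So $G$ has a violating edge if and only if $d(s,v'')=2$ for some $v$ with label $+$.

\emph{The protocol.}
Every player sends its label and its degree to player $1$, who tells everyone whether $G$ has more than $\rho N^2$ edges.
If it does, all players output $0$.
Otherwise the network has at most $m/2+O(n)\le m$ links, and the players simulate the algorithm.
Player $v$ simulates $v'$ and $v''$, whose neighbors it knows from its view.
Player $1$ also simulates all remaining nodes, whose neighbors depend only on the labels.

At the end, each player reports to player $1$ whether its node $v''$ output distance $2$.
Player $1$ tells everyone whether a violating edge was found, and all players output this bit.
There are $O(N)$ messages besides the simulated ones.
Each message takes $O(\log(nT))$ bits in each of at most two transcripts.
So the expected load, over the random string of the algorithm, is $O((\mathcal M+N)\log(nT)/N)$.

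\emph{Fixing the randomness.}
In experiments $(-,+,0)$ and $(-,+,1)$, the graph has more than $\rho N^2$ edges with probability $o(1)$.
So the sum of the error probabilities in these two experiments has expectation at most $2/3+o(1)\le0.7$ over the random string.
By Markov's inequality, the sum is at least $0.9$ with probability at most $7/9$.
The load exceeds ten times its expectation with probability at most $1/10$.
Fix a random string for which neither happens.

For the resulting deterministic protocol, the probabilities that $j$ outputs $1$ in the two experiments differ by more than $0.1$.
The Main Lemma with $\delta=0.1$ shows that its load is $\Omega(\min(\sqrt{\rho N},1/\rho))$.
Since $m\le n^{5/3}$, this is $\Omega(\sqrt{m/n})$.
We conclude that
\[
(\mathcal M+n)\log(nT)=\Omega(\sqrt{mn}).
\]
The theorem follows because $\log(nT)=O(\log n)$ and $m\ge n\log^3n$.
The simulation never required messages to travel along links, so it also covers direct messages between all pairs.
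\end{proof}

\section{Additional Results}\label{sec:more}

An $\alpha$-approximation gives every node $v$ a value between $d(s,v)$ and $\alpha\, d(s,v)$.
In a decision problem, all nodes must accept if the answer is yes, and some node must reject otherwise.

\begin{theorem}\label{thm:more}
Under the assumptions of Theorem~\ref{thm:main} on $n$, $m$, the diameter, the rounds and the error probability, each of the following problems needs $\Omega(\sqrt{mn}/\log n)$ messages in expectation on some network, even with direct messages between all pairs:
\begin{enumerate}
\item computing a BFS tree, where each node outputs its parent;
\item $\alpha$-approximate undirected SSSP, for $\alpha<2$ without weights and for $\alpha<3$ with weights in $\{0,1,3\}$;
\item single-source reachability in a directed graph, and deciding whether a directed graph is acyclic;
\item deciding whether given values in $\{0,\dots,4\}$, each known to its own node, satisfy~\eqref{eq:dom} in an unweighted undirected graph;
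\item computing a maximum matching in a bipartite graph.
\end{enumerate}
\end{theorem}

\begin{proof}
We reuse the proof of Theorem~\ref{thm:main}.
It needs a network that the players can simulate, such that player $1$ can recognize a violating edge from the labels and from $O(\log n)$ bits about the output of each node.

(1) Use the same network.
Player $1$ computes the distances from the parent pointers.

(2) In the same network, $d(s,v'')$ is $2$ or $4$, and a factor below $2$ distinguishes these cases.
For the weighted version, give weight $0$ to the links $sv'$, weight $1$ to the links $u'v''$, and weight $3$ to all others.
Any path from $s$ to $v''$ without a link of weight $3$ has odd weight.
So $d(s,v'')$ is $1$ if $v$ has a neighbor with label $-$, and at least $3$ otherwise.

(3) Direct the links as $s\to v'$ and $u'\to v''$, and direct all other links towards $z$.
Then $v''$ is reachable from $s$ exactly if $v$ has a neighbor with label $-$.
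For acyclicity, also add an arc $v''\to s$ for every $v$ with label $+$.
There is then a directed cycle exactly if $G$ has a violating edge.

(4) In the original network, give $s,z_1,z_2,z$ the values $0,1,2,3$, and give the leaves added at $z$ the value $4$.
Give $v'$ the value $1$ if $\theta_v=-$, and $3$ otherwise.
Give $v''$ the value $4$ if $\theta_v=+$, and $2$ otherwise.
Some link has endpoint values that differ by more than $1$ exactly if $G$ has a violating edge.

(5) Keep only the nodes $v',v''$ and the links between them.
Add two adjacent nodes $z'$ and $z''$, with $z'$ joined to every $v''$ and $z''$ joined to every $v'$.
Call $z'$, $z''$, the nodes $v'$ with $\theta_v\ne-$, and the nodes $v''$ with $\theta_v\ne+$ \emph{marked}.
Reserve one further identifier for each node created so far, and use it to attach a leaf to that node if it is marked.
All unused identifiers become leaves of $z'$.
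The network is bipartite and has diameter at most $5$.

Every marked node can be matched to its own leaf.
If $G$ has no violating edge, the marked nodes cover all links, so this matching is maximum.
Otherwise it can be extended by a link between two unmarked nodes.
Player $1$ therefore compares the size of the output matching with the number of marked nodes.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have shown that knowledge of the neighbors' identifiers, which brings spanning trees down to $\tilde O(n)$ messages, cannot do the same for shortest paths in polynomially many rounds.
The obstacle is already present in the domination inequalities for three consecutive BFS layers.

A gap remains between our bound of $\Omega(n^{4/3}/\log n)$ and the $O(n^2)$ messages of flooding.
The condition $k\ll1/\rho$ arises only because the players in $P$ must be numerous enough for Lemma~\ref{lem:indep} and yet not adjacent to $i$ or $j$.
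A proof without this condition would extend the bound $\Omega(\sqrt{mn}/\log n)$ to all densities and raise the exponent to $3/2$.
Going beyond $\sqrt{mn}$ seems to need a different idea, since the transcripts of the block are then long enough to contain every label.
Whether BFS can be done with $o(m)$ messages remains open.

Our bound for undirected graphs covers only approximation factors below $2$, or below $3$ with weights.
Larger factors correspond to a hidden edge that skips many layers.
No single label is compatible with both ends of such an edge, so the block used here is not available.
It would be interesting to know the best factor that $\tilde O(n)$ messages can achieve.

\begin{thebibliography}{RHMGZ23}
\small

\bibitem[AGM12]{AGM12} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.

\bibitem[AGPV90]{AGPV90} B.~Awerbuch, O.~Goldreich, D.~Peleg, and R.~Vainish. A trade-off between information and communication in broadcast protocols. \emph{J. ACM} 37(2), 1990.

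\bibitem[BGKL03]{BGKL03} L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.} 33(1), 2003.

\bibitem[BH13]{BH13} F.~G. S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.

\bibitem[BJKS04]{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68(4), 2004.

\bibitem[CF23]{CF23} N.~Cao and J.~T. Fineman. Parallel exact shortest paths in almost linear work and square root depth. In \emph{SODA}, 2023.

\bibitem[CGFS86]{CGFS86} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43(1), 1986.

\bibitem[CM20]{CM20} S.~Chechik and D.~Mukhtar. Single-source shortest paths in the CONGEST model with improved bound. In \emph{PODC}, 2020.

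\bibitem[DMP26]{DMP26} F.~Dufoulon, F.~Magniez, and G.~Pandurangan. Tight communication bounds for distributed algorithms in the quantum routing model. arXiv:2602.15529, 2026.

\bibitem[DPPPR24]{DPPPR24} F.~Dufoulon, S.~Pai, G.~Pandurangan, S.~V. Pemmaraju, and P.~Robinson. The message complexity of distributed graph optimization. In \emph{ITCS}, 2024.

\bibitem[Elk17]{Elk17} M.~Elkin. Distributed exact shortest paths in sublinear time. In \emph{STOC}, 2017.

\bibitem[FN18]{FN18} S.~Forster and D.~Nanongkai. A faster distributed single-source shortest paths algorithm. In \emph{FOCS}, 2018. arXiv:1711.01364.

\bibitem[GK18]{GK18} M.~Ghaffari and F.~Kuhn. Distributed MST and broadcast with fewer messages, and faster gossiping. In \emph{DISC}, 2018.

\bibitem[GL18]{GL18} M.~Ghaffari and J.~Li. Improved distributed algorithms for exact shortest paths. In \emph{STOC}, 2018.

\bibitem[GP18]{GP18} R.~Gmyr and G.~Pandurangan. Time-message trade-offs in distributed algorithms. In \emph{DISC}, 2018.

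\bibitem[GT24]{GT24} M.~Ghaffari and A.~Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. In \emph{PODC}, 2024. arXiv:2409.15470.

\bibitem[IKM26]{IKM26} T.~Izumi, N.~Kitamura, and T.~Masuzawa. Beating quadratic time--message trade-off in distributed minimum spanning tree construction. arXiv:2608.30299, 2026.

\bibitem[Jar84]{Jar84} J.~P. Jarrett. On the physical significance of the locality conditions in the Bell arguments. \emph{No\^us} 18(4), 1984.

\bibitem[KKT15]{KKT15} V.~King, S.~Kutten, and M.~Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. In \emph{PODC}, 2015.

\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19(4), 2008.

\bibitem[RHMGZ23]{RHMGZ23} V.~Rozho\v{n}, B.~Haeupler, A.~Martinsson, C.~Grunau, and G.~Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. In \emph{STOC}, 2023.

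\bibitem[Rob21]{Rob21} P.~Robinson. Being fast means being chatty: The local information cost of graph spanners. In \emph{SODA}, 2021.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\end{thebibliography}

\end{document}
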